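# The Price of Measurement Noise in Behavioral Analytics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator who personalizes incentives needs a prior over agent behavior. This prior is learned from earlier agents, each observed once through a noisy sensor. Since these agents differ in their hidden states and in the incentives they received, their measurements cannot be averaged. We determine the worst-case number of additional agents that the noise makes necessary. Suppose that, for some deterministic behavioral model, $d$ accurately measured agents suffice to build a small library of simulators that fits most new agents over $T$ measurements. We prove that if the noise variance grows by a factor $\kappa$, then $O(\kappa d\,\epsilon^{-1}\log(T/\epsilon))$ agents suffice to build a comparable library that fits all but a fraction $\epsilon$ of new agents. The result holds for every model and for incentives chosen by feedback, and it needs no stability, observability or excitation. A lower bound shows that this rate is optimal up to a constant over a wide range of parameters. Maximum likelihood can need a number of agents that is nearly linear in $T$. We also show that the library yields near-optimal budgeted incentives at most replanning dates, and we derive explicit cohort sizes for myopic agents with piecewise affine dynamics.

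## 1. Introduction

Mintz et al. (2017) design incentives in three steps. They model each agent as a myopic optimizer with hidden, deterministic motivational dynamics. They then estimate the agent's initial condition from noisy measurements, and finally they allocate a budget using the resulting predictions. Their guarantees are asymptotic and assume observability and sufficient excitation. Their implementation also relies on a step that the theory does not cover: the prior for each participant is built from estimates for the other participants.

The approach rests on the premise that cheap, noisy measurements of many people can replace accurate measurements of a few. If all agents were identical and identically treated, this would follow by averaging. When they are not, the premise is in doubt. Meeting or missing one goal changes motivation, and hence the response to every later goal. A model with one unknown parameter can therefore produce exponentially many trajectories, and some of them will fit the noise better than the true one does.

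This paper proves the premise for every deterministic behavioral model and identifies the worst-case rate of exchange. Multiplying the noise variance by $\kappa$ multiplies the required cohort size by at most order $\kappa\log T$. In general, neither factor can be removed.

### 1.1. Potential Applications

In a weight loss program, the accurate sensor is clinical measurement and the noisy one is a phone, which may also skip days. In demand response, they are appliance-level metering and estimates derived from a household meter. In both cases a designer can ask whether the behavioral model could be learned from accurate data, which is usually the easier question. Our theorem converts the answer into a cohort size for the sensor that will actually be used.

### 1.2. Literature Review

Aswani et al. (2018) study consistent estimation of static utility functions from noisy decisions. For piecewise affine systems, Lauer (2015) treats identification with observed regressors, and Block et al. (2023) treat prediction under random smoothing of the dynamics. Deterministic dynamics with measurement noise pose different obstacles. A chaotic trajectory may be impossible to recover (Lalley 1999), and maximum likelihood may fail (Judd 2007). General positive results for empirical risk minimization assume zero entropy (McGoff and Nobel 2020). We allow positive entropy.

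A parallel literature studies learning from autoregressive traces. When traces are observed exactly, the sample size depends at most logarithmically on their length (Joshi et al. 2025, Hanneke et al. 2026, Li 2026). Doron-Arad et al. (2026) allow random generation. These results are stated in terms of a class of next-token rules. Our reduction needs no such structure, and it allows hidden states, real outputs and unobserved differences between agents.

Our benchmark is a form of list learning (Charikar and Pabbaraju 2023, Pabbaraju 2026). The closest general reductions convert noiseless learners into agnostic ones. Hopkins et al. (2022) run the learner on all labelings of a small sample. This costs the logarithm of the number of labels, which is of order $T$ here. Reductions through sample compression (David et al. 2016) control excess loss on the scale of the loss range, which is also of order $T$. To our knowledge, no earlier general reduction avoids a polynomial dependence on $T$.

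Several of our tools are classical. We test residuals along differences of candidates, in the spirit of Yatracos (1985), and treat distance scales separately, as in Birgé (1983). We use the promotion step of Winnow (Littlestone 1988). The plan of forming a large cover and shrinking it to a list by multiplicative weights appears in Cohen et al. (2025) and Pabbaraju (2026). Our lower bound nests wiretap codes (Wyner 1975).

### 1.3. Contributions

Our main result, Theorem 1, converts any rule for accurate data into a rule for noisy data. The key step shows that a noisy cohort determines the trajectories of all but $O(\kappa d\log T)$ of its members, up to a small error. The idea is to feed the given rule synthetic accurate data generated from two competing explanations of the cohort. If the explanations differ by squared distance $r$, the cost of exchanging their synthetic data is proportional to $r$. So is the evidence supplied by each real agent. The two cancel, leaving only the number of distance scales.

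Theorem 2 gives the matching lower bound. Theorem 3 turns the learned library into a finite-sample guarantee for budgeted incentives. Corollary 1 treats the piecewise affine agents of Mintz et al. (2017) when their regimes are reported with noise. These results concern the amount of data required. We make no claim that the general reduction is computationally efficient.

### 1.4. Outline

Section 2 gives the model. Section 3 shows that maximum likelihood fails and then proves the upper and lower bounds. Section 4 studies incentives, and Section 5 studies piecewise affine agents. Throughout, $c$ and $C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and all sets and selections are taken to be measurable.

## 2. Predictive Modeling of a Cohort of Myopic Agents

A myopic agent has a system state $x_t$ and a motivational state $\theta_t$. It receives an incentive $\pi_t$ and takes the decision $u_t$ that uniquely maximizes its current utility. Its states then evolve by

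$$x_{t+1}=h(x_t,u_t),\qquad \theta_{t+1}=g(x_t,u_t,\theta_t,\pi_t).\tag{1}$$

We list the measured states and decisions in temporal order as scalars $m_1,\dots,m_T\in[0,1]$, and we reindex incentives accordingly. The *context* $\xi=(\zeta,\pi_1,\dots,\pi_T)$ consists of the agent's observed covariates $\zeta$ and its incentives.

Until Section 5, we use only the fact that (1) is deterministic and causal. A *simulator* is a map $f$ from contexts to $[0,1]^T$ such that $f_t(\xi)$ depends only on $(\zeta,\pi_1,\dots,\pi_t)$. An agent's hidden initial condition determines its true simulator $F$. Its *record* is the pair $(\xi,m)$, where $m=F(\xi)$.

A *population model* is a known family $\mathcal H$ of sets of simulators. The choice of $H\in\mathcal H$ represents what is unknown but shared, and the choice of $F\in H$ represents what is individual. A record is *compatible with $H$* if it equals $(\xi,F(\xi))$ for some $F\in H$. We place no restriction on $\mathcal H$.

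**Assumption 1.** Agents are drawn i.i.d. from a distribution of pairs $(\zeta,F)$, with $F$ in a single unknown $H\in\mathcal H$. Each agent is run independently under the same protocol. The protocol chooses $\pi_t$, possibly at random, from that agent's covariates, past incentives and past measurements.

The incentives may thus be correlated with the noise. No two agents need have the same context.

**Assumption 2.** The measurements are $y_t=m_t+\nu_t$. Conditionally on $(\zeta,F)$, the past and $\pi_t$,

$$\mathbb E\,e^{\lambda\nu_t}\le e^{\lambda^2\sigma^2/2}\qquad\text{for } |\lambda|\le\sigma^{-2}.$$

Only $\sigma$ needs to be known. With a suitable $\sigma$, this covers Gaussian, Laplace and bounded centered noise. It also covers measurements missing independently at a known rate, after inverse-probability weighting.

**Definition 1.** A *library* is a finite nonempty set $\mathcal L$ of simulators. It *$M$-fits* a record $(\xi,m)$ if

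$$|\mathcal L|\le e^M\qquad\text{and}\qquad \min_{f\in\mathcal L}\|f(\xi)-m\|^2\le\sigma^2M.$$

A library is the support of a finite prior. The error is summed over the whole horizon, so the interesting case is $M\ll T$. Section 4 shows that a fitting library gives accurate forecasts. Conversely, suppose outputs are binary and a deterministic forecaster with exact feedback errs at most $K$ times. Guessing the dates of its errors gives a fitting library with $M=K\log(T+1)$ (Ben-David et al. 2009).

**Assumption 3.** There are $\sigma_0\in(0,\sigma]$, $d\ge1$, $M\ge0$ and a rule $\mathsf A$, returning libraries of size at most $e^M$, with the following property. Let $d+1$ records be i.i.d. from any distribution on the records compatible with some $H\in\mathcal H$. Given $(\xi_a,m_a+\sigma_0g_a)_{a\le d}$, with independent standard Gaussian vectors $g_a$, the rule returns a library that $M$-fits the last record with probability at least $0.9$.

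This says that the model can be learned with an accurate sensor. If $\mathsf A$ is randomized, its seed can be carried along in every argument below. We write

$$\kappa=\sigma^2/\sigma_0^2 .$$

We use two standard facts. First, if each $\Delta_t\in[-1,1]$ is determined before $\nu_t$ is drawn, then iterating Assumption 2 gives

$$\mathbb E\exp\Big(\frac{\lambda\langle\Delta,\nu\rangle}{\sigma^2}-\frac{\lambda^2\|\Delta\|^2}{2\sigma^2}\Big)\le1\qquad\text{for }|\lambda|\le1.\tag{2}$$

Second, for probability measures $P,Q$ and a bounded function $\psi$, the Donsker–Varadhan inequality states that

$$\mathbb E_P\psi\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{\psi}.\tag{3}$$

## 3. Estimating a Library from Noisy Data

### 3.1. Maximum Likelihood Estimation

The natural candidates for a library are the individual maximum likelihood estimates and the pooled estimate. Both can fail for a very simple agent. As in Kruglikov and Rypdal (2006), the example stores its complexity in the ratio of two decaying states.

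The motivational state $(\alpha,\beta)$ starts at $(\vartheta,1)$, where $\vartheta\in[-1,1]$ is common to all agents. Each incentive sets a target $s$. The agent maximizes $-(u-s)^2$, and $u=s$ is measured with $N(0,1)$ noise. There are three incentives:

- A *probe* sets $s=\mathbf 1\{2\alpha\ge\beta\}$ and moves the state to $((2\alpha-s\beta)/4,\ \beta/4)$.
- A *query* sets $s=\mathbf 1\{\alpha\ge0\}$ and leaves the state unchanged.
- An *idle* period sets $s=0$ and leaves the state unchanged.

Successive probes output the binary digits of $\vartheta$ if $\vartheta\in[0,1)$, and they output zeros if $\vartheta<0$.

**Proposition 1.** *Consider $N$ such agents, with $T$ sufficiently large.*

1. *There is a population for which, with probability at least $1-Ne^{-cT}$, every individual maximum likelihood estimate has squared error at least $T/4$ on every new agent.*
2. *If $2\le N\le T/10$, there is a population for which, with probability at least $1/3$, the pooled maximum likelihood estimate has squared error $\lfloor T/(10N)\rfloor$ on a fraction $1-1/N$ of new agents.*

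*Proof:* For the first part, take $\vartheta=0$ and probe every agent throughout. An individual estimate outputs $\mathbf 1\{y_t>1/2\}$ at time $t$. These are independent Bernoulli variables with mean above $0.3$, so Hoeffding's inequality gives the claim.

For the second part, take $\vartheta=-1$. With probability $1/N$, an agent is probed throughout. Otherwise it receives $\lfloor T/(10N)\rfloor$ queries and is then idle. Exactly one agent is probed with probability at least $1/e$. In that case, the best nonnegative parameter exceeds the log-likelihood of every negative one by

$$\sum_{\text{probes}}(y-\tfrac12)^++\sum_{\text{queries}}(y-\tfrac12).$$

This has mean at least $0.19T-T/20$ and variance at most $2T$, so it is positive with probability $1-O(1/T)$. The estimate is then nonnegative and answers every query incorrectly. ∎

In contrast, Corollary 1 below gives squared error $O(\log\log T)$ on 90% of agents in this model, using $O(\log^3T)$ agents.

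### 3.2. Denoising a Cohort

From now on, Assumptions 1–3 hold. For a cohort of size $N\ge6$, set

$$n=\lfloor N/3\rfloor,\qquad r_0=1200\,(M+\log N),\qquad J=\log(2+T/\sigma^2).$$

The *scales* are the numbers $r=4^jr_0$ for $j\ge0$.

Fix data $(\xi_a,y_a)_{a\le n}$. A *configuration* is a tuple $\mu=(\mu_1,\dots,\mu_n)$ such that all records $(\xi_a,\mu_a)$ are compatible with one $H\in\mathcal H$. The true trajectories form a configuration.

A *synthetic sample* $\omega$ consists of indices $a_1,\dots,a_{2d}$ and vectors $z_1,\dots,z_{2d}\in\mathbb R^T$. Applying $\mathsf A$ to the first $d$ and the last $d$ pairs $(\xi_{a_l},z_l)$ gives two libraries, $\mathcal L$ and $\mathcal L'$. Let $Q_\mu$ be the law under which the indices are i.i.d. uniform and $z_l=\mu_{a_l}+\sigma_0g_l$.

Call an agent $a\notin\{a_1,\dots,a_{2d}\}$ a *witness against $\mu$ at scale $r$* if there are $f\in\mathcal L$ and $f'\in\mathcal L'$ for which $\Delta=f(\xi_a)-f'(\xi_a)$ satisfies

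$$\|\Delta\|^2\le9\sigma^2r,\qquad |\langle\Delta,\,y_a-\mu_a\rangle|\ge\sigma^2r/4.\tag{4}$$

Let $X_r(\mu,\omega)$ be the number of witnesses. We call $\mu$ *plausible* if

$$\mathbb E_{\omega\sim Q_\mu}\exp\big(rX_r(\mu,\omega)/576\big)\le e^r\qquad\text{at every scale } r.\tag{5}$$

The test directions in (4) come from $\mathsf A$. Differences of configurations could not be used in their place, since a configuration can be chosen to align with the noise.

> **Algorithm 1: Cohort Denoising Algorithm (CDA).** Return a plausible configuration $(\hat m_1,\dots,\hat m_n)$. If there is none, return anything.

**Proposition 2.** *With probability at least $1-1/n$, CDA satisfies $\|\hat m_a-m_a\|^2\le\sigma^2r_0$ for all but $C\kappa dJ$ agents.*

*Proof:* We first show that the true configuration $m$ is plausible with high probability. Draw the data, and then draw $\omega\sim Q_m$. Condition on the indices, on the data and true trajectories of the selected agents, and on the $g_l$. The two libraries are now fixed, and the remaining agents are still independent with their original law.

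Fix a remaining agent and a pair $f,f'$. Simulators are causal, so (2) applies to $\Delta$. With $\lambda=\pm1/36$, it shows that (4) holds with probability at most $2e^{-r/288}$. There are at most $e^{2M}$ pairs. Hence

$$\mathbb E\exp\big(rX_r(m,\omega)/576\big)\le\big(1+2e^{2M-r/576}\big)^n\le2,$$

where we used $r\ge576(2M+\log3n)$. By Markov's inequality over the data, (5) fails for $m$ with probability at most $\sum_r2e^{-r}\le1/n$.

The rest of the proof is deterministic. Let $\mu$ and $\mu'$ be plausible, fix a scale $r$, and put

$$G=\{a:\ \sigma^2r<\|\mu_a-\mu'_a\|^2\le4\sigma^2r\}.$$

We claim that $|G|\le C\kappa d$. Suppose $G$ is nonempty. Let $P$ be the law of a synthetic sample whose indices are i.i.d. uniform on $G$, whose first $d$ vectors are centered at $\mu_{a_l}$, and whose last $d$ vectors are centered at $\mu'_{a_l}$. The noise is again $\sigma_0g_l$. Then

$$\max\{\mathrm{KL}(P\|Q_\mu),\ \mathrm{KL}(P\|Q_{\mu'})\}\le2d\log n+d\,\frac{4\sigma^2r}{2\sigma_0^2}\le4\kappa dr.$$

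Combining (3) and (5), the scale cancels:

$$\mathbb E_PX_r(\mu,\omega)+\mathbb E_PX_r(\mu',\omega)\le2\cdot576\,(4\kappa d+1).\tag{6}$$

Now apply Assumption 3 to the records $(\xi_a,\mu_a)$ with $a$ uniform on $G$, and likewise to $(\xi_a,\mu'_a)$. Under $P$, the expected number of $a\in G$ for which $\mathcal L$ $M$-fits the first record and $\mathcal L'$ $M$-fits the second is at least $0.8|G|$.

For such an agent, the fitting simulators give a vector $\Delta$ within distance $2\sigma\sqrt M\le\sigma\sqrt r/2$ of $\mu_a-\mu'_a$. Thus $\|\Delta\|\le3\sigma\sqrt r$, and

$$\langle\Delta,y_a-\mu'_a\rangle-\langle\Delta,y_a-\mu_a\rangle=\langle\Delta,\mu_a-\mu'_a\rangle\ge\sigma^2r/2.$$

Unless it is a selected index, the agent is therefore a witness against $\mu$ or against $\mu'$. The left side of (6) is at least $0.8|G|-2d$, which proves the claim.

Since $\|\mu_a-\mu'_a\|^2\le T$, at most $CJ$ scales have nonempty $G$. Taking $\mu=m$ and $\mu'=\hat m$ completes the proof. ∎

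### 3.3. Constructing the Library

We cannot simply apply $\mathsf A$ to the denoised trajectories. Their errors are too large for it, and some of them are entirely wrong. Instead, we use them to propose many candidate libraries, and we use fresh agents to select among these.

> **Algorithm 2: Library Construction Algorithm (LCA).** Let $R=\lceil\log_{10}(2/\epsilon)\rceil$. Form three disjoint groups of sizes $n-1$, $n$ and $n$.
>
> 1. Draw a position uniformly from $\{1,\dots,n\}$. For any data $(\xi,y)$, insert them at that position in the first group and run CDA. Let $\Phi(\xi,y)$ be the output at that position.
> 2. Take $R$ disjoint batches of size $\lfloor n/R\rfloor$ from the second group. In each batch, draw $d$ agents uniformly with replacement and apply $\mathsf A$ to the pairs $(\xi_a,\Phi(\xi_a,y_a)+\sigma_0g)$, using fresh Gaussian vectors. Let $w_0$ be the law of the resulting indices and vectors, denoted by $\omega$. Let $\mathcal L_\omega$ be the union of the $R$ libraries.
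> 3. For each agent $a=1,\dots,n$ of the third group, let
> $$E_a=\Big\{\omega:\ \min_{f\in\mathcal L_\omega}\|f(\xi_a)-\Phi(\xi_a,y_a)\|\le2\sigma\sqrt{r_0}\Big\}.$$
> If $w_{a-1}(E_a)<e^{-r_0}$, call $a$ a *miss* and obtain $w_a$ by multiplying $w_{a-1}$ by $e^{r_0}$ on $E_a$. Otherwise set $w_a=w_{a-1}$. Do not normalize.
> 4. Draw $a$ uniformly from $\{1,\dots,n\}$. Draw $\lceil e^{2r_0}\rceil$ independent values of $\omega$ from the normalization of $w_{a-1}$. Return the union of their libraries.

Call a triple $(\xi,m,y)$ *clean* if $\|\Phi(\xi,y)-m\|^2\le\sigma^2r_0$. The insertion position is uniform, so Proposition 2 shows that a fresh agent is not clean with probability

$$\epsilon_1\le C\kappa dJ/n.\tag{7}$$

The next result says that good candidates have enough weight under $w_0$.

**Proposition 3.** *There is a probability measure $\rho$, independent of the third group, such that $\mathrm{KL}(\rho\|w_0)\le R\kappa dr_0$ and*

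$$\mathbb E[1-\rho(E_a)]\le\epsilon_1+10^{-R}+2dR/n$$

*for each agent $a$ in the third group.*

*Proof:* The measure $\rho$ is used only in the analysis, so it may depend on the true trajectories. We define it one batch at a time.

Let $U_k$ be the set of clean triples whose record is not $M$-fitted by any library from batches $1,\dots,k-1$. If batch $k$ has at least $d$ agents in $U_k$, select the first $d$ of them and give $\mathsf A$ the vectors $m_a+\sigma_0g$. Otherwise, draw this part of $\omega$ as under $w_0$.

The selected agents are clean. Each batch therefore contributes at most $d\log n+\kappa dr_0/2\le\kappa dr_0$ to the divergence, and the chain rule gives the first claim.

Let $u_k$ be the probability of $U_k$ for a fresh agent, given $\Phi$ and the earlier libraries. Put $n'=\lfloor n/R\rfloor$. Conditionally on batch $k$ having enough members in $U_k$, the selected agents are i.i.d. from the law of an agent conditioned on $U_k$. The records of that law are compatible with $H$, so Assumption 3 gives

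$$\mathbb E u_{k+1}\le\tfrac1{10}\mathbb Eu_k+\mathbb E\big[u_k\,\mathbb P(\mathrm{Bin}(n',u_k)<d)\big].$$

The quantity in brackets is the probability that the last of $n'+1$ Bernoulli trials succeeds and at most $d$ succeed in total. By symmetry, this is at most $d/(n'+1)\le dR/n$. Hence $\mathbb Eu_{R+1}\le10^{-R}+2dR/n$.

Finally, suppose agent $a$ is clean and lies outside $U_{R+1}$. Then $\omega\in E_a$, by the triangle inequality and $M\le r_0$. ∎

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\epsilon\in(0,1)$. If*

$$N\ \ge\ C\,\frac{\kappa d}{\epsilon}\,\log\frac{2+T/\sigma^2}{\epsilon},$$

*then LCA returns a library that $C(M+\log N)$-fits the record of a new agent with probability at least $1-\epsilon$.*

*Proof:* Each miss adds less than one to the total weight, so $w_n$ has mass at most $n+1$. Its density with respect to $w_0$ is $\exp(r_0\sum_{a\text{ missed}}\mathbf 1_{E_a})$. By (3) and Proposition 3,

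$$r_0\sum_{a\text{ missed}}\rho(E_a)\le R\kappa dr_0+\log(n+1).$$

The number of misses is therefore at most $R\kappa d+1+\sum_a(1-\rho(E_a))$.

Given $\Phi$ and $w_{a-1}$, the new agent has the same law as agent $a$. For the index drawn in Step 4, the new agent would thus be a miss with probability at most

$$\frac{R\kappa d+1}{n}+\epsilon_1+10^{-R}+\frac{2dR}{n}.$$

Suppose it is not a miss. Its set $E$ then has normalized weight at least $e^{-r_0}/(n+1)$. All draws in Step 4 avoid $E$ with probability at most $\exp(-e^{r_0}/(n+1))\le1/n$. If some draw lies in $E$ and the agent is clean, the returned library contains a simulator within distance $3\sigma\sqrt{r_0}$ of its trajectory.

The library always has at most $\lceil e^{2r_0}\rceil Re^M\le e^{9r_0}$ members. Using (7), it fails to $9r_0$-fit the new agent with probability at most

$$C\kappa d(J+R)/n+\epsilon/2\le\epsilon.\qquad∎$$

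Every simulator returned by LCA was produced by $\mathsf A$. If $\mathsf A$ returns parameter values of a behavioral model, then so does LCA. At the stated cohort size, the horizon enters the quality of fit only through an additive term of order $\log\log T$.

**Remark 1.** Assumption 3 cannot be weakened to require only that good *decisions* be learnable from accurate data. Suppose each trajectory is a uniformly random binary string whose parity is a shared bit, and this bit determines the best incentive. One sufficiently accurate record reveals the bit. Under $N(0,1)$ noise, however, the two laws of a measured trajectory are at total variation distance $\tau^T$, where $\tau<1$ is the distance between $N(0,1)$ and $N(1,1)$. Exponentially many agents are then needed.

### 3.4. Optimality of the Cohort Size

Averaging suggests that the factor $\kappa$ alone should suffice. The next result shows that it does not.

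**Theorem 2.** *Let $\sigma=1$, $C\le\kappa\le T^{1/20}$, $20\le d\le T$ and $\epsilon\le1/4$. There is a population model satisfying Assumption 3 with these $\kappa,d$ and with $M=0$, for which the following holds. Under standard Gaussian noise, any rule that $T^{1/20}$-fits a new agent with probability at least $1-\epsilon$ for every population needs*

$$N\ \ge\ c\,\frac{\kappa d}{\epsilon}\,(\log T)^{1-C/\kappa}.$$

*Proof:* The hypotheses allow us to take $T$ sufficiently large. Put

$$D=\lfloor d/20\rfloor,\qquad K=\lfloor\tfrac18\log_2T\rfloor,\qquad b_j=2^j\lceil T^{1/8}\rceil\quad(0\le j\le K).$$

Then $b_K\le2T^{1/4}$. By Hoeffding's inequality and a union bound, there are $2^{b_K}$ vectors in $\{\pm1\}^T$ whose pairwise inner products are at most $T^{2/3}$ in absolute value. Rescaling subsets of them gives codewords $z_j(w)$, indexed by $w\in\{0,1\}^{b_j}$, such that

$$\|z_j(w)\|^2=\frac{16b_j}{\kappa},\qquad|\langle z_j(w),z_j(w')\rangle|\le\frac{16b_j}{\kappa}T^{-1/3}\quad(w\ne w').\tag{8}$$

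Distinct codewords at level $j$ have squared distance at least $16b_j/\kappa$.

The shared unknown consists of $D$ strings $w^1,\dots,w^D$ of $b_K$ bits each. An agent with covariate $(i,j)$, where $i\le D$ and $1\le j\le K$, has trajectory

$$\tfrac12\mathbf 1+z_j(\text{first } b_j \text{ bits of } w^i).$$

An agent with a further, null covariate has trajectory $\frac12\mathbf 1$. Incentives have no effect.

*Accurate sensor.* Nearest-neighbor decoding at level $j$ fails with probability at most $2^{b_j}e^{-2b_j}\le e^{-b_0}$. All $d$ records are therefore decoded with probability at least $0.95$. A new agent $(i,j)$ can then be predicted exactly, unless its level exceeds that of every sampled agent with the same $i$. Among $d+1$ exchangeable agents, at most $D$ have this property. It thus has probability at most $1/20$, and Assumption 3 holds with a single simulator.

*Noisy sensor.* Draw the strings uniformly. Spread mass $4\epsilon$ evenly over the $DK$ non-null covariates. Put $k=\lfloor\kappa/160\rfloor$, and suppose that

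$$\lambda:=\frac{4\epsilon N}{DK}\le\frac ke\,(8K)^{-1/k}.\tag{9}$$

Condition on the new agent having covariate $(i,j)$. Let $n_l$ be the number of sampled agents with covariate $(i,l)$. Since $\mathbb P(n_l\ge k)\le(e\lambda/k)^k$, all $n_l$ are at most $k$ with probability at least $7/8$. Condition on such covariates, and on all strings and data unrelated to $w^i$.

By *pure noise* we mean data centered at $\frac12\mathbf 1$. Given the first $b_{l-1}$ bits of $w^i$, the data at level $l$ are a mixture over $b_l/2$ further bits. Let $z,z'$ be the codewords of two independent choices of those bits. By (8), the chi-square divergence of the mixture from pure noise satisfies

$$1+\chi^2=\mathbb E\,e^{n_l\langle z,z'\rangle}\le2^{-b_l/2}e^{b_l/10}+\exp(b_lT^{-1/3}/10)=1+O(T^{-1/12}).$$

Replace the data at levels $K,K-1,\dots,j+1$ by pure noise, in that order. At each replacement, the bits being averaged affect neither the other remaining data nor the new agent. The joint law of the data and the new trajectory therefore changes by $O(KT^{-1/24})$ in total variation.

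Given $w^i$, the likelihood ratio of the remaining levels against pure noise has second moment at most

$$\exp\Big(\sum_{l\le j}b_l/10\Big)\le e^{b_j/5}.$$

If all levels were pure noise, the library would be independent of $w^i$. Since $16b_j/\kappa>4T^{1/20}$, each simulator can fit at most one codeword at level $j$. The probability of a fit would then be at most $e^{T^{1/20}}2^{-b_j}$. By the Cauchy–Schwarz inequality, the actual conditional probability of a fit is at most

$$\big(e^{T^{1/20}+b_j/5}\,2^{-b_j}\big)^{1/2}+O(KT^{-1/24})\le\tfrac14 .$$

Under (9), the rule therefore fails with probability at least $4\epsilon\cdot\frac78\cdot\frac34>\epsilon$, averaged over the strings. A successful rule must violate (9), which gives the bound. ∎

When also $\kappa\ge\log\log T$ and $\epsilon\ge1/T$, Theorems 1 and 2 agree up to an absolute constant. The lower bound holds even though it tolerates a much worse fit than Theorem 1 delivers.

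The construction is a finite table, so it can be realized by piecewise affine dynamics of the form (1). The motivational state stores a clock, an index into the table and a target, and the agent's utility is the negative squared distance to that target.

## 4. Optimizing Incentives

Divide the horizon into $W$ windows. At the start of each window, the protocol selects an incentive plan from a finite menu $V$. Let $m_j(v)$ be an agent's output in window $j$ if plan $v$ follows its actual history. Define $f_j(v)$ in the same way for a simulator $f$. The coordinator's loss is

$$\phi_j(v)=\ell(m_j(v),v)\in[0,1],$$

where $\ell$ is $L$-Lipschitz in its first argument. A rescaled hinge loss on body weight is an example.

**Assumption 4.** In each window, the protocol gives each plan conditional probability at least $\gamma>0$.

The coordinator controls this condition. It does not require the hidden state to be identifiable.

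For each new agent, write $y_i$ and $f_i$ for the measurements and simulated outputs in window $i$. Weight the library and predict the losses by

$$p_j(f)\propto\exp\Big(-\sum_{i<j}\frac{\|y_i-f_i\|^2}{4\sigma^2}\Big),\qquad \hat\phi_j(v)=\sum_{f\in\mathcal L}p_j(f)\,\ell(f_j(v),v).$$

For a group $\mathcal A$ of new agents, minimize $\sum_a\hat\phi^a_j(v_a)$ over any nonempty feasible set $\Omega\subseteq V^{\mathcal A}$. With a budget constraint, this is the integer master problem of Mintz et al. (2017). Let $\mathrm{Gap}_j$ be the excess true loss of this solution, per agent, over that of a coordinator who knows every hidden state.

**Theorem 3.** *Suppose Assumptions 1, 2 and 4 hold. Let $\mathcal L$ be independent of the new agents, have size at most $e^{M'}$, and $M'$-fit a new agent with probability at least $1-\epsilon$. Then*

$$\frac1W\sum_{j=1}^W\mathbb E\,\mathrm{Gap}_j\le6\epsilon+12(1+L\sigma)\sqrt{\frac{M'+\log(1/\epsilon)}{\gamma W}}.$$

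*Proof:* We use the standard analysis of tempered posteriors (Zhang 2006). Fix an agent, and let

$$Z_j=\frac1{|\mathcal L|}\sum_f\exp\sum_{i\le j}\frac{2\langle f_i-m_i,\nu_i\rangle-\|f_i-m_i\|^2}{4\sigma^2}.$$

Given the past, let $h_j$ be the average of

$$1-\exp\big(-\|f_j(v)-m_j(v)\|^2/8\sigma^2\big)$$

over $f\sim p_j$ and over the protocol's choice of $v$. Assumption 2 gives $\mathbb E[Z_j\mid\text{past}]\le(1-h_j)Z_{j-1}$. Hence $Z_j\exp(\sum_{i\le j}h_i)$ is a supermartingale starting at one. With probability at least $1-\epsilon$,

$$\sum_jh_j\le\log(1/\epsilon)-\log Z_W.$$

By (2) and a union bound, with probability at least $1-\epsilon$ every $f\in\mathcal L$ satisfies

$$-\frac{\langle f(\xi)-m,\nu\rangle}{\sigma^2}\le\frac{\|f(\xi)-m\|^2}{2\sigma^2}+M'+\log(1/\epsilon).$$

Keeping only a fitting simulator in $Z_W$ then gives $-\log Z_W\le2M'+\frac12\log(1/\epsilon)$. With probability at least $1-3\epsilon$, we therefore have

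$$\sum_jh_j\le2\big(M'+\log(1/\epsilon)\big).$$

Next, $\min(1,L^2x^2)\le16(1+L\sigma)^2(1-e^{-x^2/8\sigma^2})$ for all $x$. Jensen's inequality and Assumption 4 yield

$$\max_v|\hat\phi_j(v)-\phi_j(v)|\le4(1+L\sigma)\sqrt{h_j/\gamma}.$$

The left side is also at most one, and $\mathrm{Gap}_j$ is at most twice its average over agents. Averaging over $j$ and applying the Cauchy–Schwarz inequality completes the proof. ∎

The bound does not depend on the budget or on the number of new agents. Like the optimality theorems of Mintz et al. (2017), it evaluates a plan computed after a given history of incentives. It does not cover the histories that would arise if the protocol were replaced permanently.

## 5. Application to Piecewise Affine Agents

For the utilities and dynamics of Mintz et al. (2017), the decision solves a parametric convex quadratic program and is piecewise affine (Bemporad et al. 2002). The space of states and incentives thus splits into finitely many polyhedra, called *regimes*, on each of which the one-period update is affine.

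Write the initial condition as $z=(\vartheta,\eta)\in\mathbb R^p\times\mathbb R^q$, and let $F_z$ be its simulator. For each context $\xi$ and regime sequence $s$, the admissible $z$ producing $s$ form a polyhedron $P(\xi,s)$. This polyhedron is described by at most $QT$ strict or weak inequalities, where $Q\ge1$ depends only on the model. The map $z\mapsto F_z(\xi)$ is affine on it.

**Assumption 5.**

1. Each agent's $\vartheta$ is one of $k$ unknown vectors $\vartheta^1,\dots,\vartheta^k$. Its label is unobserved, and its $\eta$ is arbitrary.
2. The regime sequence is a known function of the context and of designated outputs with values in $\{0,1\}$.
3. For every $\vartheta$, some library $\mathcal L(\vartheta)$ $M_0$-fits all records generated by initial conditions of the form $(\vartheta,\eta)$.

The second condition asks that events such as goal attainment be logged. These logs are noisy, like every other measurement. The third says that personalization would be possible if the shared parameters were known. When $q=0$, it holds with $M_0=0$ for any dynamics, however unstable.

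For an example with a continuum of individuals, consider the self-efficacy recursion

$$s_t=\mathbf 1\{\eta+e_t\ge g_t\},\qquad e_{t+1}=\beta e_t+\vartheta_1\iota_t+\vartheta_2s_t,\qquad e_1=0.$$

Here $s_t$ is the output, $g_t$ is a goal, $\iota_t$ indicates a clinical visit, $\beta\ge0$ is known, and $\vartheta_2\ge0$. Suppose schedules are fixed in advance and included among the covariates. By induction, raising $\eta$ can only turn failures into successes. Each schedule thus admits at most $T+1$ output sequences, and we may take $M_0=\log(T+1)$.

**Proposition 4.** *If $\sigma\ge1$, Assumption 5 implies Assumption 3 with*

$$d=\lceil Ckp(q+1)\log(2kQT)\rceil,\qquad \sigma_0^{-2}=8\log\big(400(d+1)T\big),\qquad M=2M_0+2(p+q)+\log k.$$

*Proof:* Given an accurate observation $(\xi,\tilde y)$, round the designated outputs to obtain a regime sequence $s$. Take an orthonormal basis $(o_i)$ for the direction space of the affine hull of $\{F_z(\xi):z\in P(\xi,s)\}$. It has at most $\min(T,p+q)$ members.

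Call $\vartheta$ *consistent* with the observation if, for some $\eta$, the point $z=(\vartheta,\eta)$ lies in $P(\xi,s)$ and satisfies

$$|\langle o_i,F_z(\xi)-\tilde y\rangle|\le\tfrac12\qquad\text{for all } i.$$

These are at most $(Q+2)T$ linear inequalities in $z$. Let $B$ be the matrix of their coefficients on $\eta$. By Motzkin's transposition theorem, eliminating $\eta$ leaves one inequality for each extreme ray of $\{\lambda\ge0:\lambda^\top B=0\}$. Such a ray is determined by its support, which has at most $q+1$ elements.

Whether some member of a $k$-tuple is consistent with an observation is therefore decided by the signs of at most $k((Q+2)T+1)^{q+1}$ affine functions on $\mathbb R^{kp}$. Any $S\ge kp$ such functions have at most $(8eS/kp)^{kp}$ sign patterns (Goldberg and Jerrum 1995). The resulting class of sets of observations has VC dimension at most $Ckp(q+1)\log(2kQT)$.

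The rule chooses a tuple $(\hat\vartheta^j)$ with a consistent member for each of the $d$ observations, or any tuple if none exists. It returns $\bigcup_j\mathcal L(\hat\vartheta^j)$.

For the analysis, give the fresh record an accurate measurement as well. By the choice of $\sigma_0$, with probability at least $0.99$ all noise coordinates, and all noise projections on the true bases, are below $1/2$ in absolute value for all $d+1$ records. The roundings are then correct, and the true tuple is consistent.

By the $\epsilon$-net theorem (Blumer et al. 1989), with probability at least $0.99$ every tuple consistent with the sample is consistent with a fresh observation with probability at least $0.95$. With probability at least $0.9$ overall, some $\hat z=(\hat\vartheta^j,\eta)$ thus has the fresh agent's regime sequence and satisfies $\|F_{\hat z}(\xi)-m\|^2\le p+q$. The triangle inequality and Assumption 5 give the stated $M$. ∎

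**Corollary 1.** *Fix $p,q,Q$ and $\sigma\ge1$, and suppose Assumptions 1, 2 and 5 hold. A cohort of*

$$N=O\Big(\frac k\epsilon\log^3\frac{2kT}{\epsilon}\Big)$$

*agents yields a library that $O(M_0+\log N)$-fits a new agent with probability at least $1-\epsilon$. Under Assumption 4, the average expected optimality gap of the resulting incentives is at most*

$$6\epsilon+O\Big((1+L)\sqrt{\frac{M_0+\log N}{\gamma W}}\Big).$$

*Proof:* Combine Proposition 4 with Theorems 1 and 3. ∎

## 6. Conclusion

Any deterministic behavioral model that admits a library learned from accurate data also admits one learned from noisy data. In the worst case, the cohort must grow by the ratio of the noise variances times the logarithm of the horizon. This holds with hidden individual differences, discontinuous dynamics and feedback incentives, and it holds in models where maximum likelihood pays a nearly linear price.

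Two questions remain open. One is to identify the models for which this cohort size can be attained efficiently. The other is to allow a shared budget to couple the agents while the training data are being collected.

## References

Aswani A, Shen ZJ, Siddiq A (2018) Inverse optimization with noisy data. *Operations Research* 66(3).

Bemporad A, Morari M, Dua V, Pistikopoulos EN (2002) The explicit linear quadratic regulator for constrained systems. *Automatica* 38(1).

Ben-David S, Pál D, Shalev-Shwartz S (2009) Agnostic online learning. *COLT*.

Birgé L (1983) Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Block A, Simchowitz M, Tedrake R (2023) Smoothed online learning for prediction in piecewise affine systems. arXiv:2301.11187.

Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989) Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36(4).

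Charikar M, Pabbaraju C (2023) A characterization of list learnability. *STOC*.

Cohen A, Erez L, Hanneke S, Koren T, Mansour Y, Moran S, Zhang Q (2025) Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint.

David O, Moran S, Yehudayoff A (2016) Supervised learning through the lens of compression. *NeurIPS*.

Doron-Arad I, Mehalel I, Mossel E (2026) Stochastic autoregressive learning. arXiv:2608.07224.

Goldberg PW, Jerrum MR (1995) Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Hanneke S, Mehalel I, Moran S (2026) Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013.

Hopkins M, Kane DM, Lovett S, Mahajan G (2022) Realizable learning is all you need. *COLT*.

Joshi N, Vardi G, Block A, Goel S, Li Z, Misiakiewicz T, Srebro N (2025) A theory of learning with autoregressive chain of thought. arXiv:2503.07932.

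Judd K (2007) Failure of maximum likelihood methods for chaotic dynamical systems. *Physical Review E* 75.

Kruglikov B, Rypdal M (2006) A piece-wise affine contracting map with positive entropy. *Discrete Contin. Dyn. Syst.* 16.

Lalley SP (1999) Beneath the noise, chaos. *Annals of Statistics* 27(2).

Lauer F (2015) On the complexity of piecewise affine system identification. arXiv:1509.02348.

Li Z (2026) The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423.

Littlestone N (1988) Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2.

McGoff K, Nobel AB (2020) Empirical risk minimization and complexity of dynamical models. *Annals of Statistics* 48(4).

Mintz Y, Aswani A, Kaminsky P, Flowers E, Fukuoka Y (2017) Behavioral analytics for myopic agents. arXiv:1702.05496.

Pabbaraju C (2026) The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

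Wyner AD (1975) The wire-tap channel. *Bell System Technical Journal* 54(8).

Yatracos YG (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13(2).

Zhang T (2006) From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics* 34(5).
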